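# Minimax Transductive Learning for GNNs via a Frozen Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport bounds explain the generalization of a graph neural network (GNN) through the geometry of its encoder. Their proofs fix the encoder before any label is seen, whereas in practice it is trained. We determine how much this difference can matter. On any graph, with any node features and at any depth, consider graph convolutional networks of unrestricted width, with bounded spectral norms and a Lipschitz head. When $m$ of the $N$ nodes are labeled, a linear probe on a single label-free encoder attains the minimax squared error up to a factor of order $\log(N/m)/\log\log(N/m)$. Two-layer networks show that this factor is optimal. At any fixed label rate, training the encoder therefore gains only a constant factor in the worst case, and a transport cost determines the minimax risk up to constants. Our main tool is that every Gaussian process on $n$ points becomes $O(\sqrt{\log n/\log\log n})$-Lipschitz once a vanishing fraction of the points is deleted.

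## 1 Introduction

In node prediction, a GNN sees a whole graph but only some of its labels. Distribution-free transductive theory models this directly: the graph, features and labels are arbitrary, and only the set of labeled nodes is random.

Park et al. (2026) bound the generalization gap in this setting by a Wasserstein distance between random subsets of the encoded nodes, following Chuang et al. (2021). Their experiments indicate that feature geometry governs generalization. They leave open which geometry a given architecture can reach.

There is also a gap between these bounds and the networks they describe. Chuang et al. explicitly assume a fixed encoder. The bound of Park et al. is stated for all encoders, but its proof takes a supremum over classifiers only and holds the encoder fixed as the split varies. Both arguments therefore concern *frozen* encoders, chosen without the labels. This raises a basic question: **how much can be gained by training the encoder?**

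We answer it in the minimax sense, under the assumptions that these bounds make on a model: spectral-norm bounds in the encoder and a Lipschitz head. With $\Lambda=\ln(16N/m)$, the largest possible gain is

$$\Theta\!\left(\frac{\Lambda}{\ln\Lambda}\right).$$

For every graph there is one frozen encoder on which ridge regression comes within this factor of every learning algorithm, using the same labels. It even competes with an oracle that is told which encoder generated the labels. The factor is independent of depth, width, degrees and feature dimension, and depends on the size of the graph only through the label rate. Conversely, there are graphs on which two-layer networks force every predictor that is linear in the labels to lose this factor.

The result also gives a two-sided form of the principle that geometry governs generalization. At a fixed label rate, the minimax risk of an architecture equals, up to constants, the largest test-to-train transport cost among its encoders.

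## 2 Related work

**Generalization in graph neural networks.** Transductive bounds have been derived from Rademacher complexity (El-Yaniv and Pechyony, 2009; Esser et al., 2021), stability (Cong et al., 2021), covering arguments (Vasileiou et al., 2025) and Fourier analysis (Martirosyan et al., 2026). Chen et al. (2026) obtain regression rates for linear graph convolutions with a deep readout and independent features. These works give upper bounds and do not characterize the minimax risk on each fixed graph. Guarantees for frozen self-supervised features typically rely on an augmentation structure (HaoChen et al., 2021; Oberman, 2026), which we do not assume.

**Linear versus nonlinear estimation.** On some neural function classes, fixed features lose polynomial or exponential factors (Yehudai and Shamir, 2019; Hayakawa and Suzuki, 2020). The closest positive results concern observations with Gaussian noise. Linear estimators are within a constant of minimax on orthosymmetric, quadratically convex sets (Donoho et al., 1990). On sets described by suitable quadratic constraints, they are within a factor logarithmic in the size of the description (Juditsky and Nemirovski, 2018). We borrow from this literature the idea of a least favorable covariance. Our classes are not orthosymmetric, labels are observed exactly, and there is no factor $\log N$.

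**Metric embeddings.** Our Gaussian theorem uses the matching-and-chaining idea of Arora et al. (2009), in the form with expected maxima due to Rothvoss (2016). Chang et al. (2024) combined this method with the local growth of balls, and telescoping that growth is central to Krauthgamer et al. (2005). To our knowledge, the resulting gain of $\sqrt{\log\log n}$ in Theorem 2 is new.

## 3 Preliminaries

**Transductive learning.** Let $V$ be a set of $N$ nodes with labels $y\in\mathbb R^V$. The training set $S$ is a uniformly random subset of size $m$, where $1\le m<N$. Put $u=N-m$, $p=m/N$ and $\Lambda=\ln(16/p)$. A learner is any measurable, possibly randomized, map from $(S,y_S)$ to predictions $\hat y$. It may depend on the graph, the features and the model class. Its risk on $y$ is

$$\frac1u\,\mathbb E\sum_{i\notin S}|\hat y_i-y_i|^2 .$$

For vector-valued labels we use the Euclidean norm. A learner is *linear* if, for each $S$ and each random seed, $\hat y$ is linear in $y_S$. Examples are nearest neighbors, kernel ridge regression, label propagation and linear probes on any frozen features. The letters $c$ and $C$ denote positive absolute constants.

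**Graph neural networks.** Let $\mathbf X$ be the feature matrix and $\mathbf A$ the adjacency matrix. Put $\hat{\mathbf A}=\tilde{\mathbf D}^{-1/2}(\mathbf A+\mathbf I)\tilde{\mathbf D}^{-1/2}$, where $\tilde{\mathbf D}$ holds the degrees $\tilde d_i$, counting self-loops. A depth-$L$ graph convolutional network (GCN; Kipf and Welling, 2017) computes

$$\mathbf X^{(0)}=\mathbf X,\qquad \mathbf X^{(\ell+1)}=\mathrm{ReLU}\big(\hat{\mathbf A}\mathbf X^{(\ell)}\mathbf W^{(\ell)}\big).$$

It encodes node $i$ by the $i$-th row of $\mathbf X^{(L)}$. In general, an *encoder* is any map $\phi$ from $V$ to a Euclidean space.

**Transport costs.** For an encoder $\phi$, define

$$T(\phi)=\frac1u\,\mathbb E\sum_{i\in V}\operatorname{dist}\big(\phi_i,\phi(S)\big)^2,\qquad J(\phi)=\frac1u\,\mathbb E\sum_{i\in V}\operatorname{dist}\big(\phi_i,\operatorname{aff}\phi(S)\big)^2,$$

where $\operatorname{aff}$ is the affine hull. Thus $T(\phi)$ is the expected squared 2-Wasserstein distance from the test features to the closest distribution supported on the training features. The smaller cost $J(\phi)$ lets each test feature move to an affine combination of training features.

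## 4 The price of freezing the encoder

### 4.1 Setup

**Definition 1 (Wide class).** A nonempty class $\Phi$ of encoders is *wide* if their images have uniformly bounded diameter and, for all $\phi,\phi'\in\Phi$ and $s\in[0,1]$, the concatenation $(\sqrt s\,\phi,\sqrt{1-s}\,\phi')$ belongs to $\Phi$.

The hypothesis class is

$$\mathcal H=\{f\circ\phi:\ \phi\in\Phi,\ f\text{ real-valued and 1-Lipschitz}\}.$$

Let $\bar\Phi$ consist of the encoders $\psi$ for which some $\phi\in\Phi$ satisfies $\|\psi_i-\psi_j\|\le\|\phi_i-\phi_j\|$ for all $i,j$. By Kirszbraun's theorem, these are the members of $\Phi$ followed by a 1-Lipschitz projection head. The class $\bar\Phi$ is wide and contains $\mathcal H$.

The *linear probe* on $\psi$ with parameter $\tau>0$ predicts $\langle w,\psi_i\rangle+w_0$, where $(w,w_0)$ minimizes

$$\sum_{j\in S}\big(y_j-\langle w,\psi_j\rangle-w_0\big)^2+\tau\|w\|^2 .$$

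We compare three risks.

- $R^*$ is the minimax risk over $\mathcal H$ among all learners.
- $R_{\rm frozen}$ is the infimum, over $\psi\in\bar\Phi$ and $\tau>0$, of the worst-case risk of the linear probe over $\mathcal H$. Here $\psi$ and $\tau$ depend on neither the labels nor the split.
- $R_{\rm oracle}=\sup_{\phi\in\Phi}R(\phi)$, where $R(\phi)$ is the minimax risk over 1-Lipschitz functions of the single, known encoder $\phi$.

Clearly $R_{\rm oracle}\le R^*\le R_{\rm frozen}$.

### 4.2 Main theorem

**Theorem 1 (A frozen encoder is nearly minimax).** *For every wide class $\Phi$ and every $1\le m<N$,*

$$R_{\rm frozen}\ \le\ \sup_{\psi\in\bar\Phi}J(\psi)\ \le\ C\,\frac{\Lambda}{\ln\Lambda}\,R_{\rm oracle}\ \le\ C\,\frac{\Lambda}{\ln\Lambda}\,R^*. \tag{1}$$

*Moreover,*

$$R^*\ \le\ \sup_{\phi\in\Phi}T(\phi)\ \le\ C\Lambda^2R^*. \tag{2}$$

At a fixed label rate, such as the 30% used by Park et al., all these quantities agree up to constants. The theorem rests on two lemmas.

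**Lemma 1 (One encoder serves the whole class).** *Let $\Phi$ be wide and $\xi>0$. There is a linear probe on some $\psi^*\in\bar\Phi$ whose risk is at most $\sup_{\bar\Phi}J+\xi$ on every target in $\bar\Phi$, scalar or vector-valued.*

**Lemma 2 (Transport costs are unavoidable).** *Every encoder $\psi$ satisfies*

$$T(\psi)\le C\Lambda^2R(\psi),\qquad J(\psi)\le C\frac{\Lambda}{\ln\Lambda}R(\psi).$$

We prove them in Appendices A.2 and A.4. If $\psi\in\bar\Phi$ is obtained from $\phi\in\Phi$, then $R(\psi)\le R(\phi)$ and $J(\psi)\le T(\psi)\le T(\phi)$. Together with the lemmas, this gives (1) and (2).

The encoder $\psi^*$ *maximizes* a regularized version of $J$. It spreads the nodes as far as the architecture allows, much as the expansion term of a coding-rate objective does (Yu et al., 2020). At the maximizer, the weights that reconstruct its own features also reconstruct those of every other encoder.

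Most of the work lies in Lemma 2. A Gaussian random function of $\psi$ is hard to predict, but it is not Lipschitz. Rescaling it by a union bound over nearby pairs would cost a factor $\Lambda$. The next theorem does better.

**Theorem 2 (Gaussian processes are Lipschitz on most points).** *There are absolute constants $C_0,\omega_0$ with the following property. Let $\omega\ge\omega_0$, and let $(U,d)$ be a finite pseudometric space whose closed unit balls have at most $e^\omega$ points. Let $Y$ be a centered Gaussian process on $U$ with $\mathbb EY_i^2\le1$ and $\mathbb E(Y_i-Y_j)^2\le d(i,j)^2$. Put*

$$\lambda=C_0\sqrt{\omega/\ln\omega},\qquad b=\omega^{1/8},\qquad \alpha=e^{-\omega^{1/5}}.$$

*Then there is a set $W\subseteq U$, determined by $Y$, with $\mathbb E|U\setminus W|\le\alpha|U|$, on which $|Y|\le b$ and $Y$ is $\lambda$-Lipschitz.*

The proof is in Appendix A.3. Rescaling a process on $n$ points and taking $\omega=\ln n$ gives the statement in the abstract.

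### 4.3 Specialization to GNNs

Fix a graph and its features. Let $\Phi_{L,\beta}$ be the class of depth-$L$ GCN encoders of arbitrary widths with $\|\mathbf W^{(\ell)}\|_2\le\beta$ in every layer. This is the class in Proposition 2 of Park et al.

**Proposition 1 (GCNs are wide).** *For every graph, feature matrix, $L\ge1$ and $\beta>0$, the class $\Phi_{L,\beta}$ is wide.*

Theorem 1 therefore applies at every depth. Its factor cannot be improved even at depth two.

**Theorem 3 (Matching lower bound).** *There is a sequence of graphs with two-dimensional features, and of label budgets $m$, along which $\Lambda\to\infty$ and the following holds for $\Phi_{2,1}$. Every linear learner has worst-case risk at least $1/8$, even when given $m^{4/3}/2$ labels or fewer, whereas with $m$ labels*

$$R^*\le C\,\frac{\ln\Lambda}{\Lambda}.$$

*In particular, $R_{\rm frozen}\ge c\,(\Lambda/\ln\Lambda)\,R^*$.*

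The proofs are in Appendices A.5 and A.6. Theorem 3 covers linear probes on all frozen features, whether or not they come from a GCN.

## 5 Beyond realizable regression

Labels need not be exactly representable. Let $\mathcal H_\eta$ be the set of labelings within root-mean-square distance $\eta$ of a member of $\mathcal H$, and let $R^*_\eta$ be its minimax risk. Define

$$\Phi_\eta=\Big\{\psi+e:\ \psi\in\bar\Phi,\ \tfrac1N\textstyle\sum_i\|e_i\|^2\le\eta^2\Big\}.$$

**Corollary 1 (Arbitrary labels).** *If $\Phi$ is wide, then $\Phi_\eta$ is wide and its hypothesis class is $\mathcal H_\eta$. Hence Theorem 1 holds for $\mathcal H_\eta$, with the same constants for every $\eta\ge0$.*

Call a labeling with any number of classes *$(\gamma,\kappa)$-separable* if, after discarding at most $\kappa N$ nodes, some $\phi\in\Phi$ places differently labeled nodes at distance at least $\gamma$.

**Corollary 2 (Node classification).** *Let $\Phi$ be wide, $\gamma,\xi>0$ and $\kappa\ge0$. There is one frozen encoder whose linear probe, fitted to one-hot labels, has expected test misclassification rate at most*

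$$C\,\frac{\Lambda}{\ln\Lambda}\cdot\frac{R^*_{\gamma\sqrt\kappa}}{\gamma^2}+\xi$$

*on every $(\gamma,\kappa)$-separable labeling.*

The separating encoder may depend on all the labels, and the bound does not depend on the number of classes. Both corollaries are proved in Appendix A.5.

## 6 Conclusion

For spectrally bounded GCNs with Lipschitz heads, training the encoder improves the minimax risk by at most a factor of order $\log(N/m)/\log\log(N/m)$, and this factor is attained. At a fixed label rate, the geometry of one frozen encoder determines the minimax risk up to constants. Any larger worst-case benefit of feature learning must come from assumptions beyond these norm bounds.

**Limitations.** The comparison is between worst-case risks, so training may help much more on a particular labeling. Optimality is proved for squared loss, and Corollary 2 is only an upper bound. Width is unrestricted and the constants are large. The objective defining $\psi^*$ is concave in the matrix of squared distances, but we do not claim that it can be maximized efficiently over ReLU networks.

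## References

- S. Arora, S. Rao, U. Vazirani (2009). Expander flows, geometric embeddings and graph partitioning. *J. ACM* 56.
- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford.
- A. Chang, A. Naor, K. Ren (2024). Random zero sets with local growth guarantees. arXiv:2410.21931.
- J. Chen, C. Donnat, O. Klopp, J. Schmidt-Hieber (2026). Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115.
- C.-Y. Chuang, Y. Mroueh, K. Greenewald, A. Torralba, S. Jegelka (2021). Measuring generalization with optimal transport. *NeurIPS*.
- W. Cong, M. Ramezani, M. Mahdavi (2021). On provable benefits of depth in training graph convolutional networks. *NeurIPS*.
- D. Donoho, R. Liu, B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18.
- R. El-Yaniv, D. Pechyony (2009). Transductive Rademacher complexity and its applications. *JAIR* 35.
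- P. Esser, L. Chennuru Vankadara, D. Ghoshdastidar (2021). Learning theory can (sometimes) explain generalisation in graph neural networks. *NeurIPS*.
- A. Frieze, R. Kannan, S. Vempala (2004). Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM* 51.
- J. HaoChen, C. Wei, A. Gaidon, T. Ma (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.
- S. Hayakawa, T. Suzuki (2020). On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces. *Neural Networks* 123.
- A. Juditsky, A. Nemirovski (2018). Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.* 1.
- T. Kipf, M. Welling (2017). Semi-supervised classification with graph convolutional networks. *ICLR*.
- R. Krauthgamer, J. Lee, M. Mendel, A. Naor (2005). Measured descent: a new embedding method for finite metrics. *GAFA* 15.
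- M. Ledoux, M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- V. Martirosyan, D. Malitesta, H. Talbot, J. Giraldo, F. Malliaros (2026). Generalization bounds for spectral GNNs via Fourier domain analysis. arXiv:2604.00918.
- M. Mendel, A. Naor (2007). Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.* 9.
- A. Oberman (2026). Fast rates for semi-supervised learning via data-augmentation graph regularization. arXiv:2607.07513.
- M. Park, S. Lee, K. Kim, J. Heo, S. Cho, S. Li, S. Park, D. Kim (2026). Transductive generalization for GNNs via optimal transport. arXiv:2603.09257.
- S. Rao (1999). Small distortion and volume preserving embeddings for planar and Euclidean metrics. *SoCG*.
- T. Rothvoss (2016). Lecture notes on the ARV algorithm for sparsest cut. arXiv:1607.00854.
- D. Russo, J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
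- A. Vasileiou, T. Stoll, C. Morris (2025). Understanding generalization in node and link prediction. arXiv:2507.00927.
- G. Yehudai, O. Shamir (2019). On the power and limitations of random features for understanding neural networks. *NeurIPS*.
- Y. Yu, K. Chan, C. You, C. Song, Y. Ma (2020). Learning diverse and discriminative representations via the principle of maximal coding rate reduction. *NeurIPS*.

## Appendix A. Proofs

### A.1 Standard tools

Balls $B(i,r)$ are closed. We use the extension theorems of McShane and Kirszbraun, Hoeffding's inequality for sampling without replacement, and the following three results.

**Gaussian concentration** (Boucheron et al., 2013, Theorem 5.8). Let $M$ be the maximum of finitely many centered, jointly Gaussian variables with variances at most $\sigma^2$. Then each of the events $\pm(M-\mathbb EM)>s$ has probability at most $e^{-s^2/2\sigma^2}$.

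**Fernique's bound** (Ledoux and Talagrand, 1991, Chapter 11). Let $Y$ be centered Gaussian on a finite set $U$, with $\mathbb E(Y_i-Y_j)^2\le d(i,j)^2$. For every nonempty $A\subseteq U$ and every probability measure $\mu$ on $U$,

$$\mathbb E\max_{A}Y\le C\max_{x\in A}\int_0^{\operatorname{diam}A}\sqrt{\ln\frac1{\mu(B(x,s))}}\,ds .$$

The usual statement has $\mu$ supported on $A$. Moving each atom to a nearest point of $A$ at most doubles the radii and gives this form.

**Padded partitions** (Mendel and Naor, 2007, Lemma 3.1). For $t>0$, every finite metric space has a random partition $\mathcal P$ into sets of diameter at most $t$ such that, for all $x$ and $0<s\le t/8$,

$$\Pr\big[B(x,s)\subseteq\mathcal P(x)\big]\ge\big(|B(x,t/8)|/|B(x,t)|\big)^{16s/t}.$$

We only use the weaker bound $|B(x,t)|^{-16s/t}$. It extends to pseudometrics by identifying points at distance zero.

### A.2 Proof of Lemma 1

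The linear probe predicts $\hat y_i=\sum_{j\in S}a_{ij}y_j$, where $a_i$ minimizes

$$\Big\|\psi_i-\sum_{j\in S}a_{ij}\psi_j\Big\|^2+\tau\|a_i\|^2\quad\text{subject to}\quad\sum_{j\in S}a_{ij}=1. \tag{3}$$

Indeed, center $\psi$ on $S$ and let $\Psi$ have rows $\psi_j$ for $j\in S$. Both descriptions then give $a_i=\mathbf 1/m+\Psi(\Psi^\top\Psi+\tau I)^{-1}\psi_i$.

Write $\Delta_{ij}=\|\psi_i-\psi_j\|^2$. The first term of (3) equals

$$\sum_ja_{ij}\Delta_{ij}-\frac12\sum_{j,k}a_{ij}a_{ik}\Delta_{jk}.$$

For a family $a$ of weights indexed by $(S,i)$, let $F_\tau(a,\Delta)$ be the average of the objective in (3) over $S$ and $i\notin S$. It is affine in $\Delta$. Moreover, $F_0(a,\Delta)$ is the risk of the rule $a$ on any target with squared distances $\Delta$.

Let $\mathcal K$ be the closure of the set of squared-distance matrices of $\bar\Phi$. By wideness, $\mathcal K$ is compact and convex. If $\Delta\in\mathcal K$ and $0<s<1$, then $s\Delta$ is Euclidean and lies entrywise below any sufficiently close approximation of $\Delta$. So $s\Delta$ comes from $\bar\Phi$.

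For $\tau>0$, strong convexity gives a unique minimizer $a(\Delta)$ of $F_\tau(\cdot,\Delta)$, continuous in $\Delta$. Let $J_\tau(\Delta)$ be the minimum value, and let $\Delta^*$ maximize $J_\tau$ on $\mathcal K$. For $\Delta\in\mathcal K$ and $0<s<1$, put $\Delta_s=(1-s)\Delta^*+s\Delta$. Then

$$J_\tau(\Delta^*)\ge J_\tau(\Delta_s)\ge(1-s)J_\tau(\Delta^*)+sF_\tau\big(a(\Delta_s),\Delta\big).$$

Rearranging and letting $s\to0$ gives $F_0(a(\Delta^*),\Delta)\le J_\tau(\Delta^*)$ for every $\Delta\in\mathcal K$.

As $\tau\downarrow0$, the continuous functions $J_\tau$ decrease to $J$. Their superlevel sets are nested and compact, so $\max_{\mathcal K}J_\tau\to\max_{\mathcal K}J$. By homogeneity, this limit is $\sup_{\bar\Phi}J$. Finally, the weights $a(\Delta^*)$ are those of the probe with parameter $\tau/2$ on an encoder in $\bar\Phi$ with matrix $\Delta^*/2$. ∎

### A.3 Proof of Theorem 2

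Throughout, $\omega$ is sufficiently large. In particular, $\lambda\ge16b^2$.

First delete every $i$ with $|Y_i|>b$. Each point is deleted with probability at most $2e^{-b^2/2}$. Surviving pairs at distance at least $1/(8b)$ then satisfy the Lipschitz condition. So do pairs at distance zero, almost surely.

Every other pair satisfies $\epsilon/2<d(i,j)\le\epsilon$ for some power of two $\epsilon\le1/(4b)$. Call such a pair *stretched at scale $\epsilon$* if $|Y_i-Y_j|>\lambda\epsilon/2$. It suffices to delete an endpoint of every stretched pair.

**Step 1: Each point matters at few scales.** Call $i$ *active* at scale $\epsilon$ if

$$|B(i,4\epsilon)|\ge2|B(i,\epsilon/\omega)|,$$

and let $U_\epsilon$ be the set of active points. For fixed $i$, the logarithms of the ratios $|B(i,4\epsilon)|/|B(i,\epsilon/\omega)|$ telescope over $\epsilon$ to at most $(\log_2\omega+3)\omega$. Hence

$$\sum_\epsilon|U_\epsilon|\le\omega^2|U|. \tag{4}$$

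If $j,j'$ are inactive and $d(j,j')\le2\epsilon$, then $d(j,j')\le2\epsilon/\omega$. Otherwise their balls of radius $\epsilon/\omega$ would be disjoint and contained in both balls of radius $4\epsilon$, and the center of the smaller one would be active.

Consequently no stretched pair has two inactive endpoints. Also, the inactive points of any ball $B(i,\epsilon)$ form a set of diameter at most $2\epsilon/\omega$. The expected maximum of $|Y_j-Y_i|$ over that set is at most

$$\epsilon+(2\epsilon/\omega)\sqrt{2(\omega+1)}\le2\epsilon.$$

By concentration, an active point is stretched to an inactive one with probability at most $e^{-b^2/2}$. Delete it when this happens. Only pairs inside $U_\epsilon$ remain.

**Step 2: Radii of slow growth.** Fix $\epsilon$, let $k_0=\lfloor\log_2b\rfloor$, and consider the radii $\rho=2^k\epsilon$ for $1\le k\le k_0$. They satisfy $\rho\le b\epsilon$ and $4\rho\le1$. Put

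$$I_i(\rho)=\sum_{s\ge0}2^{-s}\sqrt{\ln\frac{|B(i,4\rho)|}{|B(i,2^{-s}\rho)|}} .$$

For fixed $s$, the logarithms sum over $k$ to at most $(s+2)\omega$. By Jensen's inequality, the average of $I_i(\rho)$ over $k$ is at most $4\sqrt{\omega/k_0}$.

Call $\rho$ *good* for $i$ if $I_i(\rho)\le12\sqrt{\omega/k_0}$. At least two thirds of the radii are good for each point, so any two points share a good radius.

Fix $\rho$, and let $G$ be the set of points of $U_\epsilon$ for which $\rho$ is good. This set is not random. For $i\in G$, define

$$M_i(s)=\max_{j\in G\cap B(i,s)}(Y_j-Y_i).$$

Apply Fernique's bound to $G\cap B(i,\rho)$, with $\mu$ uniform on $B(i,3\rho)$. For $x\in B(i,\rho)$ and $s\le2\rho$, we have $B(x,s)\subseteq B(i,3\rho)\subseteq B(x,4\rho)$. The integral is therefore at most $\rho I_x(\rho)$, and

$$\mathbb EM_i(\rho)\le C_1\rho\sqrt{\omega/\ln\omega}. \tag{5}$$

We take $C_0=2C_1+1$.

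**Step 3: Chaining a matching.** Choose a maximal matching among the pairs in $G$ that are stretched at scale $\epsilon$, greedily in a fixed order. Delete its endpoints. By maximality, this removes an endpoint of every such pair.

Replacing $Y$ by $-Y$ preserves the matching and exchanges the lower and upper endpoints of each pair. Hence each $i$ has the same probability $\mu_i$ of being a lower endpoint as of being an upper endpoint. The expected size of the matching is $\bar\mu=\sum_i\mu_i$.

If $i$ is matched to $j$ and $Y_j>Y_i$, then $B(j,s)\subseteq B(i,s+\epsilon)$ gives

$$M_i(s+\epsilon)\ge M_j(s)+\lambda\epsilon/2. \tag{6}$$

For $s\le\rho$ and any event $E$ of probability $\mu_i$, concentration gives

$$\big|\mathbb E[\mathbf 1_EM_i(s)]-\mu_i\mathbb EM_i(s)\big|\le\mu_ib\rho+\int_{b\rho}^\infty2e^{-x^2/2\rho^2}dx\le\mu_ib^2\epsilon+2\epsilon e^{-b^2/2}.$$

Put $w(s)=\sum_i\mu_i\mathbb EM_i(s)$, so that $w(0)=0$. Sum (6) over the matching and take expectations. For $s+\epsilon\le\rho$, we obtain

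$$w(s+\epsilon)-w(s)\ge\epsilon\Big[\bar\mu\,(\lambda/2-2b^2)-4|U_\epsilon|e^{-b^2/2}\Big].$$

Add these inequalities for $s=0,\epsilon,\dots,\rho-\epsilon$ and compare with (5):

$$\bar\mu\Big(\lambda/2-2b^2-C_1\sqrt{\omega/\ln\omega}\Big)\le4|U_\epsilon|e^{-b^2/2}.$$

The factor in parentheses is at least one. So this step deletes at most $8|U_\epsilon|e^{-b^2/2}$ points in expectation.

Perform the deletions for every $\epsilon$ and $\rho$. By (4), the expected total is at most

$$\big[2+\omega^2(1+8k_0)\big]e^{-\omega^{1/4}/2}\,|U|\le\alpha|U|. \qquad ∎$$

### A.4 Proof of Lemma 2

Fix $\psi$ and write

$$d(i,j)=\|\psi_i-\psi_j\|,\qquad d_i=d(i,S),\qquad D_i=\operatorname{dist}\big(\psi_i,\operatorname{aff}\psi(S)\big),\qquad R=R(\psi).$$

Minimax risk dominates Bayes risk. Thus every bounded random 1-Lipschitz function $h$ on $(V,d)$, independent of $S$, satisfies

$$uR\ge\mathbb E\sum_i\operatorname{Var}(h_i\mid S,h_S). \tag{7}$$

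Conditioning on more information can only decrease the right side.

Let $Q(A)=\Pr(S\cap A=\emptyset)$. This is a nonincreasing function of $|A|$. It satisfies $Q(A)\le e^{-p|A|}$, and $Q(A\cup A')\le Q(A)Q(A')$ for disjoint sets. For $0<\delta<1$, define

$$r_i(\delta)=\min\{r\ge0:\ Q(B(i,r))<\delta\}.$$

Since $B(i,r)\subseteq B(j,r+d(i,j))$, the map $i\mapsto r_i(\delta)$ is 1-Lipschitz. Moreover,

$$\Pr\big(d_i>r_i(\delta)\big)<\delta\le\Pr\big(d_i\ge r_i(\delta)\big),\qquad |B(i,t)|\le\frac{\ln(1/\delta)}p\ \text{ for }t<r_i(\delta). \tag{8}$$

We need two auxiliary lemmas. The first combines constructions at different scales.

**Lemma 3 (Gluing).** *Let $r:V\to[0,\infty)$ be 1-Lipschitz. For $t\in2^{\mathbb Z}$, put $U_t=\{i:t<r_i<5t\}$ and $V_t=\{i:2t\le r_i<4t\}$. Let $g_t:U_t\to[-t,t]$ be random 1-Lipschitz functions independent of $S$. Then*

$$144\,uR\ge\sum_t\mathbb E\sum_{i\in V_t}\operatorname{Var}\big(g_t(i)\mid S,\ g_t|_{S\cap U_t}\big).$$

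*Proof.* Take the $g_t$ mutually independent, and extend each to $V$ with the same bounds. The cutoff

$$\chi_t(i)=\min\{1,\ (r_i/t-1)_+,\ (5-r_i/t)_+\}$$

is $1/t$-Lipschitz, equals one on $V_t$, and vanishes outside $U_t$. Thus $\chi_tg_t$ is 2-Lipschitz. Each node lies in at most three sets $U_t$, so $h=\frac1{12}\sum_t\chi_tg_t$ is 1-Lipschitz.

Apply (7) and reveal every $g_t$ on $S\cap U_t$. The $g_t$ remain conditionally independent, so their contributions to the variance add. ∎

The second lemma turns Theorem 2 into an unpredictable Lipschitz function. This needs care because labels are exact real numbers, so repairing the Gaussian process on a few nodes could reveal it everywhere.

**Lemma 4 (An unpredictable Lipschitz function).** *Let $\omega\ge\omega_0$ and $U'\subseteq U\subseteq V$. Suppose that $|B(i,t)|\le e^\omega$ for all $i\in U$. With $\lambda$ as in Theorem 2, there is a random 1-Lipschitz $g:U\to[-t,t]$, independent of $S$, such that*

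$$\mathbb E\sum_{i\in U'}\operatorname{Var}\big(g_i\mid S,g_{S\cap U}\big)\ge\frac1{4\lambda^2}\sum_{i\in U'}\mathbb E\min(D_i,t)^2-C\omega^{-20}t^2|U|.$$

*Proof.* Rescale so that $t=1$. Let $Y$ be the centered Gaussian process on $U$ with covariance $e^{-d(i,j)^2/2}$. It satisfies the hypotheses of Theorem 2.

*The Gaussian process is unpredictable.* Fix $S$, and fix $i$ with $D_i>0$. Translate so that $\psi_i=0$. Expanding the kernel gives

$$Y_j=e^{-\|\psi_j\|^2/2}\big(\zeta_0+\langle\zeta_1,\psi_j\rangle+Y'_j\big).$$

Here $\zeta_0$ and $\zeta_1$ are standard Gaussian, the three terms are independent, and $Y_i=\zeta_0$. There is a unit vector $e$ with $\langle e,\psi_j\rangle=D_i$ for all $j\in S$. The observations therefore depend on $\zeta_0$ and $\langle\zeta_1,e\rangle$ only through $\zeta_0+D_i\langle\zeta_1,e\rangle$. Hence

$$\operatorname{Var}(Y_i\mid Y_{S\cap U})\ge\frac{D_i^2}{1+D_i^2}\ge\frac12\min(D_i,1)^2. \tag{9}$$

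*The repair has a short description.* Take $W$ from Theorem 2, and define

$$\tilde g(x)=\min\Big\{b,\ \min_{j\in W}\big(Y_j+\lambda d(x,j)\big)\Big\},\qquad g=\tilde g/\lambda .$$

Then $\tilde g$ is $\lambda$-Lipschitz, bounded by $b$, and equal to $Y$ on $W$. Put $\alpha_x=\Pr(x\notin W)$, so that $\sum_x\sqrt{\alpha_x}\le\sqrt\alpha\,|U|$. By Cauchy–Schwarz,

$$\mathbb E\sum_{x\in U}(Y_x-\tilde g_x)^2\le6b^2\sqrt\alpha\,|U|. \tag{10}$$

Let $Z_x$ record whether $x\in W$. For $x\notin W$, let it also record either that $\tilde g(x)=b$ or, failing that, the first minimizing index $j$. Such an index satisfies $d(x,j)\le2b/\lambda\le1$. The entropy of $Z_x$ is thus at most

$$2\sqrt{\alpha_x}+\alpha_x(\omega+1)\le2\omega\sqrt{\alpha_x}.$$

Fix $S$, and let $Z=(Z_x)_{x\in S\cap U}$. Both the entropy of $Z$ and the expected number of indices it names are at most

$$E_S=2\omega\sum_{x\in S\cap U}\sqrt{\alpha_x}.$$

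*A short description removes little variance.* Write $Y_i=\langle v_i,\zeta\rangle$, with unit vectors $v_i$ and a standard Gaussian vector $\zeta$. Put $\Sigma=\sum_{i\in U'}v_iv_i^\top$. Let $P$ project onto the orthogonal complement of $\{v_j:j\in S\cap U\}$, and put $\beta_S=\|P\Sigma P\|_F$. For a value $z$ of $Z$, define $P_z$ in the same way after adding the indices named by $z$. Put $\Sigma_z=P_z\Sigma P_z$.

Let $\hat g=\mathbb E[\tilde g\mid\tilde g_{S\cap U}]$. On the event $Z=z$, the observations are a fixed function of $(I-P_z)\zeta$. So on this event $\hat g$ equals a fixed function $\hat g^z$ of that vector. Define

$$F_z=\sum_{i\in U'}(Y_i-\hat g_i^z)^2$$

on the whole probability space. Given $(I-P_z)\zeta$, this is the squared norm of a Gaussian vector whose covariance has the same nonzero eigenvalues as $\Sigma_z$. Its Laplace transform is largest when the mean is zero. Hence, for $s>0$,

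$$\mathbb Ee^{-sF_z}\le\det(I+2s\Sigma_z)^{-1/2}\le\exp\big(-s\operatorname{tr}\Sigma_z+s^2\beta_S^2\big).$$

We now use the standard entropy bound for a selected variable (cf. Russo and Zou, 2016). If $\pi$ is the law of $Z$, Jensen's inequality gives

$$\mathbb E\big[s(\operatorname{tr}\Sigma_Z-F_Z)-s^2\beta_S^2+\ln\pi(Z)\big]\le\ln\sum_z\pi(z)\,\mathbb Ee^{s(\operatorname{tr}\Sigma_z-F_z)-s^2\beta_S^2}\le0 .$$

Optimizing over $s$ yields $\mathbb EF_Z\ge\mathbb E\operatorname{tr}\Sigma_Z-2\beta_S\sqrt{E_S}$. Also,

$$\operatorname{tr}(P\Sigma P)-\operatorname{tr}\Sigma_z\le\beta_S\sqrt{\operatorname{rank}(P-P_z)}.$$

Therefore

$$\mathbb EF_Z\ge\operatorname{tr}(P\Sigma P)-3\beta_S\sqrt{E_S}. \tag{11}$$

*Averaging over the split.* We bound $\beta_S$ as in column sampling (Frieze et al., 2004). Since $Pv_i=0$ for $i\in S\cap U$,

$$\mathbb E\beta_S^2\le\mathbb E\Big\|\sum_{i\in U'}\big(1-\mathbf 1_{i\in S}/p\big)v_iv_i^\top\Big\|_F^2\le|U|/p .$$

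The cross terms are nonpositive because the indicators are negatively correlated. Also $\mathbb EE_S\le2\omega p\sqrt\alpha\,|U|$. By Cauchy–Schwarz, the last term of (11) has mean at most $3\sqrt{2\omega}\,\alpha^{1/4}|U|$.

Finally, $\operatorname{tr}(P\Sigma P)$ is the sum over $U'$ of the variances in (9), and

$$(\tilde g_i-\hat g_i)^2\ge\tfrac12(Y_i-\hat g_i)^2-(Y_i-\tilde g_i)^2.$$

Combine (9)–(11) and divide by $\lambda^2$. Both error terms are at most $C\omega^{-20}|U|$. ∎

We now prove Lemma 2. Put $\delta_0=2^{-9}$ and $r_i=r_i(\delta_0)$.

**Step 1: Typical distances.** We show that

$$\sum_ir_i^2\le C\Lambda^2uR. \tag{12}$$

Form the sets $U_t$ from $r$. By (8), balls of radius $t$ centered in $U_t$ have at most $e^\Lambda$ nodes. Take a padded partition $\mathcal P$ of $U_t$ into cells of diameter at most $t$. Following Rao (1999), give the cells independent random signs and set

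$$g_t(i)=\tfrac12\,\sigma_{\mathcal P(i)}\min\big\{t,\ d(i,U_t\setminus\mathcal P(i))\big\}.$$

This function is 1-Lipschitz. With probability at least $1/e$, node $i$ is padded at radius $t/(16\Lambda)$, and then $|g_t(i)|\ge t/(32\Lambda)$. Independently, $B(i,t)$ misses $S$ with probability at least $\delta_0$, and then the sign of its cell is unobserved. So each $i\in V_t$ contributes at least $ct^2/\Lambda^2$ in Lemma 3. Since $t>r_i/4$, this proves (12).

**Step 2: Rare large distances.** We show that, for every integer $s\ge0$,

$$\sum_i\mathbb E\big[d_i^2\,\mathbf 1(d_i>16^{s+1}r_i)\big]\le C2^{-s}\sum_ir_i^2+CuR. \tag{13}$$

For $j\in\mathbb Z$, let $\rho_j=16^j$ and $a_j(i)=\rho_j^2\,Q(B(i,\rho_j))$. At level $j$, call $B(i,\rho_{j-1})$ the *core* of $i$ and $B(i,\rho_j)\setminus B(i,\rho_{j-1})$ its *annulus*. If $\rho_j<\operatorname{diam}V$, let $A_j$ be the set of nodes with

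$$Q(\text{core})<\delta_0\le Q(\text{annulus}).$$

Otherwise let $A_j=\emptyset$; in that case $a_j=0$. Since $Q$ is monotone, the core of a node of $A_{j'}$ is never contained in the annulus of a node of $A_j$, for any $j,j'$.

It follows that two nodes of $A_j$ are at distance at most $2\rho_{j-1}$ or more than $15\rho_{j-1}$. Choose a maximal set of centers in $A_j$ with mutual distances above $15\rho_{j-1}$. Every node of $A_j$ is within $2\rho_{j-1}$ of a center. With independent signs, define

$$H_j(x)=\sum_{\text{centers }z}\sigma_{z,j}\min\big\{\rho_{j-1},\ (4\rho_{j-1}-d(x,z))_+\big\},\qquad H=\sum_jH_j .$$

The bumps at one level have supports more than $7\rho_{j-1}$ apart, and the series converges absolutely.

We claim that $H$ is 4-Lipschitz. Fix $x,x'$. The levels with $\rho_{j-1}<d(x,x')$ contribute at most $3d(x,x')$ in total, since $|H_j|\le\rho_{j-1}$. Each other level contributes at most $d(x,x')$. It contributes nothing unless one of its centers $z$ satisfies

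$$2\rho_{j-1}<d(x,z)<5\rho_{j-1}.$$

If this held at two levels $j'<j$, the core of the lower center would lie within $6\rho_{j'-1}\le\rho_{j-1}$ of $x$. It would then lie in the annulus of $z$, which is impossible. This proves the claim.

For $i\in A_j$, the bump of the nearby center equals $\rho_{j-1}$ at $i$ and is supported in $B(i,\rho_j)$. Its sign is unobserved when that ball misses $S$. Applying (7) to $H/4$ gives

$$\sum_i\sum_{j:\,i\in A_j}a_j(i)\le CuR. \tag{14}$$

If $\rho_{j-1}\ge r_i$ and $i\notin A_j$, then submultiplicativity of $Q$ gives

$$a_j(i)\le256\,\delta_0\,a_{j-1}(i)=a_{j-1}(i)/2.$$

Let $j_0$ be the least index with $\rho_{j_0}\ge r_i$. Iterating the last inequality gives

$$\mathbb E\big[d_i^2\mathbf 1(d_i>\rho_{j_0+s})\big]\le256\sum_{j\ge j_0+s}a_j(i)\le C2^{-s}r_i^2+C\sum_{j:\,i\in A_j}a_j(i).$$

When $r_i=0$, let $j_0\to-\infty$ instead. Since $\rho_{j_0+s}\le16^{s+1}r_i$, summing over $i$ and using (14) proves (13).

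Equations (12) and (13) with $s=0$ give $T(\psi)\le C\Lambda^2R$. This is the first assertion.

**Step 3: The affine cost.** Choose $s$ with $\Lambda^2\le2^s<2\Lambda^2$. Put

$$K=16^{s+1},\qquad \delta=(K\Lambda)^{-2}\ge c\Lambda^{-18},\qquad \tilde r_i=r_i(\delta).$$

Split according to whether $d_i>Kr_i$. Then (8), (12) and (13) give

$$\sum_i\mathbb E\big[d_i^2\mathbf 1(d_i>\tilde r_i)\big]\le(K^2\delta+C2^{-s})\sum_ir_i^2+CuR\le CuR. \tag{15}$$

By (8) and the first assertion,

$$\sum_i\tilde r_i^2\le uT(\psi)/\delta\le C\Lambda^{20}uR. \tag{16}$$

Form $U_t$ and $V_t$ from $\tilde r$. By (8), Lemma 4 applies to $V_t\subseteq U_t$ with $\omega$ a sufficiently large absolute multiple of $\Lambda$. We have $t>\tilde r_i/4$ on $V_t$, and $\sum_tt^2|U_t|\le\frac43\sum_i\tilde r_i^2$. Lemmas 3 and 4, together with (16), therefore give

$$\frac1{64\lambda^2}\sum_i\mathbb E\min(D_i,\tilde r_i)^2\le144\,uR+C\omega^{-20}\sum_i\tilde r_i^2\le CuR .$$

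Since $D_i\le d_i$, we have $D_i^2\le\min(D_i,\tilde r_i)^2+d_i^2\mathbf 1(d_i>\tilde r_i)$. With (15), this yields

$$J(\psi)\le C\lambda^2R\le C\frac{\Lambda}{\ln\Lambda}R. \qquad ∎$$

### A.5 Proofs of Proposition 1 and the corollaries

**Proposition 1.** Given two networks, use the first-layer matrix $[\sqrt s\,\mathbf W^{(0)},\sqrt{1-s}\,\mathbf W'^{(0)}]$, and block-diagonal matrices in all later layers. Every spectral norm is at most $\beta$. By positive homogeneity of ReLU, the output is the required concatenation. Since $\|\hat{\mathbf A}\|_2=1$, all outputs have Frobenius norm at most $\beta^L\|\mathbf X\|_F$. ∎

**Corollary 1.** Weighted concatenation preserves the constraint on $e$, so $\Phi_\eta$ is wide. For 1-Lipschitz $f$, we have $|f(\psi_i+e_i)-f(\psi_i)|\le\|e_i\|$. Hence the hypotheses of $\Phi_\eta$ lie in $\mathcal H_\eta$. Conversely, every member of $\mathcal H_\eta$ is itself a one-dimensional encoder in $\Phi_\eta$. ∎

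**Corollary 2.** Multiply the one-hot labels by $\gamma/\sqrt2$. On the retained nodes they form a 1-Lipschitz function of $\phi$. Extend it by Kirszbraun's theorem and project onto the scaled simplex, which has diameter $\gamma$. This shows that the scaled labeling belongs to $\Phi_{\gamma\sqrt\kappa}$.

Lemmas 1 and 2 bound the squared error of one probe on all vector-valued targets in this class. A wrong arg max forces squared error at least $\gamma^2/4$, so Markov's inequality finishes the proof. ∎

### A.6 Proof of Theorem 3

Let $n$ be a large multiple of four, and put $q=n^2$, $M=2^n$ and $m=2^{3n/4}$. Enumerate $\{0,1\}^n$ as $\nu_1,\dots,\nu_M$. On the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^n$, let $F_k(\theta)=\cos\langle\nu_k,\theta\rangle$.

**The graph.** The *main nodes* are the $q^n$ points of the grid with spacing $2\pi/q$. Their features are zero.

For each $k$, each of the at most $q$ values $v$ of $F_k$ on the grid, each $s\in\{-1,0,1\}$ and each sign, add an *auxiliary node* $a=(k,v,s,\pm)$. Join it to the main nodes with $F_k(\theta)=v$. Every main node then has degree $\tilde d_0=6M+1$, counting its self-loop. Put

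$$e_{k,s}=(2M,\ 2k+s),\qquad \kappa(v,\pm1)=1+v,\qquad \kappa(v,0)=2(1-v).$$

Give $a$ the feature $\pm\tilde d_a^{3/2}\tilde d_0^{1/2}\kappa(v,s)\,e_{k,s}$.

We have $q^n\le N\le q^n+6Mq\le2q^n$. Hence $\Lambda=\Theta(n\ln n)$ and $\Lambda/\ln\Lambda=\Theta(n)$.

**The encoders.** The first aggregation is zero at each main node, because the two signs cancel. At $a$ it equals $\pm\sqrt{\tilde d_a\tilde d_0}\,\kappa(v,s)e_{k,s}$.

Consider a hidden unit with weights $w\in\mathbb R^2$. After the second aggregation, its value at a main node $\theta$ is

$$\sum_{k,s}\kappa(F_k(\theta),s)\,|\langle w,e_{k,s}\rangle|=\mathrm{const}(w)+\sum_kt_k(w)F_k(\theta),$$

where

$$t_k(w)=|\langle w,e_{k,-1}\rangle|+|\langle w,e_{k,1}\rangle|-2|\langle w,e_{k,0}\rangle|=2\big(|w_2|-|2Mw_1+2kw_2|\big)_+ .$$

At most one $t_k(w)$ is nonzero, and it is at most $2|w_2|$. The spectral bound gives $\sum_ww_2^2\le1$, where the sum is over hidden units. The last layer is 1-Lipschitz. Thus every $\phi\in\Phi_{2,1}$ satisfies, on main nodes,

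$$\|\phi(\theta)-\phi(\theta')\|^2\le\sum_k\mu_k\big(F_k(\theta)-F_k(\theta')\big)^2\quad\text{for some }\mu_k\ge0\text{ with }\sum_k\mu_k\le4. \tag{17}$$

At an auxiliary node, the second aggregation just divides the hidden vector by $\tilde d_a$. So all embeddings, main and auxiliary, have norm at most $CM^2$.

Conversely, the single unit $w=(-k/M,1)/\sqrt2$, followed by the weight $1$, outputs a constant plus $\sqrt2F_k$ on main nodes. Hence $\mathcal H$ contains, for each $k$, a function equal to $F_k$ there.

**Linear learners.** On the grid, the $F_k$ are orthogonal and have squared norm at least $q^n/2$. Fix a random seed and a training set of size $m'\le M/2=m^{4/3}/2$. Complete the predictions by copying the training labels.

The completed predictions lie in a subspace of dimension at most $m'$. By Bessel's inequality, their squared errors on the $M$ targets sum to at least $(M-m')q^n/2$. The average risk over these targets is therefore at least $q^n/(4N)\ge1/8$.

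**The class has a small net.** Let $h\in\mathcal H$. By (17) and McShane's theorem, its restriction to the grid extends to a function on $\mathbb T$ whose squared increments are bounded by the right side of (17). Subtract its mean and call the result $H$. Then

$$|H|\le4,\qquad |H(\theta)-H(\theta')|^2\le(\theta-\theta')^\top\Sigma(\theta-\theta')\le4\|\theta-\theta'\|_1^2,$$

where $\Sigma=\sum_k\mu_k\nu_k\nu_k^\top$.

Round the entries of $\Sigma+2I$ down to multiples of $1/n$, obtaining $\Gamma$. The rounding error has operator norm at most one, so $\Gamma\succeq\Sigma+I$. The entries of $\Gamma$ lie in $[0,6]$, and there are at most $(6n+1)^{n^2}$ possible matrices. Almost everywhere, $\nabla H^\top\Gamma^{-1}\nabla H\le1$. By Parseval's identity,

$$\sum_{\nu\in\mathbb Z^n}|\hat H(\nu)|^2\,\nu^\top\Gamma^{-1}\nu\le1 .$$

Thus $H$ is within $L^2$ distance $Cn^{-1/2}$ of its projection onto the frequencies

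$$\Omega_\Gamma=\{\nu\in\mathbb Z^n:\ \nu^\top\Gamma^{-1}\nu\le n/6000\}.$$

To count these frequencies, use the Cholesky decomposition to write $\nu^\top\Gamma^{-1}\nu=\sum_j(\nu(j)-l_j)^2/\sigma_j^2$. Here $l_j$ depends only on the earlier coordinates of $\nu$, and $\sigma_j^2\le\Gamma_{jj}\le6$. For every real $l$, we have $\sum_{z\in\mathbb Z}e^{-100(z-l)^2}\le1+\sqrt{\pi/100}$. Summing over one coordinate at a time gives

$$|\Omega_\Gamma|\le e^{n/10}\sum_\nu e^{-600\,\nu^\top\Gamma^{-1}\nu}\le e^{n/10}\big(1+\sqrt{\pi/100}\big)^n\le2^{n/2}.$$

Cover the ball of radius four in each of these spaces of trigonometric polynomials at resolution $n^{-1/2}$. This gives a $Cn^{-1/2}$-net $\mathcal N$ for the family of all functions $H$, with

$$\ln|\mathcal N|\le C2^{n/2}\ln n .$$

After doubling the radius, we may take the net inside the family. Its members are then bounded by four and are 2-Lipschitz in $\ell_1$. Every point of $\mathbb T$ is within $\ell_1$ distance $\pi/n$ of the grid. So normalized $L^2$ distances on the grid and on the torus differ by $O(1/n)$.

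Extend the members of $\mathcal N$ by zero to the auxiliary nodes. These nodes contribute at most $6Mq\cdot CM^4/q^n\le1/n$ to the mean squared approximation error. Write $\|\cdot\|_V$ and $\|\cdot\|_S$ for root-mean-square norms on $V$ and $S$. We have shown that each $h\in\mathcal H$ has some $h_0\in\mathcal N+\mathbb R$ with

$$\|h-h_0\|_V^2\le C/n.$$

**A nonlinear learner.** Let $\hat h$ be the least-squares fit on $S$ over $\mathcal N+\mathbb R$. Then $\|\hat h-h_0\|_S\le2\|h-h_0\|_S$.

Let $\mathrm{dev}$ be the largest difference between the averages over $S$ and over $V$ among the functions $g-g'$ and $(g-g')^2$, for $g,g'\in\mathcal N$. By Hoeffding's inequality,

$$\mathbb E\,\mathrm{dev}\le C\sqrt{2^{n/2}\ln n/m}\le C/n .$$

Splitting $\hat h-h_0$ into its mean and its centered part gives

$$\|\hat h-h_0\|_V^2\le2\|\hat h-h_0\|_S^2+C\,\mathrm{dev}.$$

Since $\mathbb E\|h-h_0\|_S^2=\|h-h_0\|_V^2$, we obtain $\mathbb E\|\hat h-h\|_V^2\le C/n$. Finally $u\ge N/2$, so

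$$R^*\le C/n\le C\ln\Lambda/\Lambda. \qquad ∎$$
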